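\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{A Computational Phase Transition in Learning Joint Alignments\\ with a Faulty Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the joint alignment problem, $n$ labels in $\Z_k$ must be recovered, up to a common shift, from queries to their pairwise differences. Each answer is correct with probability $\frac1k+\delta$. Larsen, Mitzenmacher and Tsourakakis gave a fast algorithm with an optimal number of non-adaptive queries, which needs $\delta\gtrsim (nk)^{-1/4}$. We show that this condition marks a computational phase transition. For $k\le n$ and smaller $\delta$, low-degree algorithms need $\widetilde\Omega(\delta^{-4})$ queries to estimate even one difference, \emph{even if they query adaptively}. When $k$ is polynomially larger than $n^{1/3}$, the query complexity therefore jumps by a polynomial factor at $\delta=(nk)^{-1/4}$, while its information-theoretic exponent is continuous there. More generally, we determine the query exponent throughout the polynomial phase diagram of $k$ and $\delta$, including $k>n$. We give polynomial-time algorithms, and low-degree lower bounds that match them for every query graph.
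\end{abstract}

\section{Introduction}

Aligning many images or shapes from unreliable pairwise comparisons leads to the following problem. Each item $i\in V=[n]$ has an unknown label $g_i\in\Z_k$, such as one of $k$ orientations. Each pair is independently \emph{good} with probability $p$, and a query to the pair $ij$ returns
\begin{equation}\label{eq:model}
Y_{ij}=-Y_{ji}=\begin{cases} g_i-g_j & \text{if $ij$ is good},\\ Z_{ij} & \text{otherwise},\end{cases}
\end{equation}
where the $Z_{ij}=-Z_{ji}$ are independent and uniform in $\Z_k$. Repeating a query does not change its answer. An answer is correct with probability $\frac1k+\delta$, where $\delta=p(1-\frac1k)$. Since $p/2\le\delta\le p$, we work with $p$. We assume $2\le k\le n^{O(1)}$ and write
\[
R=\frac1p+\frac1{kp^2},\qquad Q=nR .
\]
With unlimited computation, $\widetilde\Theta(Q)$ queries are necessary and sufficient for recovering $g$ up to a shift. We ask how many queries an \emph{efficient} algorithm needs.

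\spara{Related Work.}
The model goes back to Singer~\cite{Singer}. Chen, Suh and Goldsmith~\cite{CSG} studied its information-theoretic limits, and Chen and Cand\`es~\cite{CC} analyzed a power method on random query graphs. Our starting point is the algorithm of Larsen, Mitzenmacher and Tsourakakis~\cite{LMT}. It aligns a seed set by voting over paths of length two, and then lets the seeds vote on all other labels. It makes $O(Q\log n)$ queries and is stated for $k\le n^{o(1)}$ and $\delta\ge(\log n/nk)^{1/4}$. That paper proves optimality among non-adaptive algorithms and asks about adaptive ones.

Computational lower bounds for synchronization have been proved when all pairs are observed. Kireeva, Bandeira and Kunisky~\cite{KBK} and Kunisky~\cite{Kun} treat detection over a fixed group or with a fixed number of frequencies. Li~\cite{Li} gives conditional hardness of estimation with $n^{o(1)}$ frequencies. The low-degree framework for estimation that we use is due to Schramm and Wein~\cite{SW} and Sohn and Wein~\cite{SoW}. For block models with many communities, counting small subgraphs beats the spectral threshold~\cite{CMSW,CGV}, as in the log-density method of~\cite{BCCFV}. Our case $k>n$ is related to this phenomenon, and to the use of consistent cycles in synchronization~\cite{LS}.

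None of those lower bounds lets the algorithm choose its observations. Mardia, Verchand and Wein~\cite{MVW} allow a non-adaptive choice, for planted clique detection. They propose defining adaptive low-degree algorithms, and proving lower bounds against them, as an open direction.

\spara{Our Results.}
Fix $\alpha>0$ and $0<\beta<\min\{1,\frac{1+\alpha}2\}$, and let $k=\lceil n^\alpha\rceil$ and $p=n^{-\beta}$. Then $Q=\Theta(n^q)$, where $q=1+\max\{\beta,2\beta-\alpha\}<2$. Off the curve $\beta=\min\{\frac12,\frac{1+\alpha}4\}$, define
\begin{equation}\label{eq:sigma}
\sigma=\begin{cases}
0 & \text{if }\beta<\min\{\frac12,\frac{1+\alpha}{4}\},\\[2pt]
4\beta & \text{if }\alpha\le1\text{ and }\beta>\frac{1+\alpha}4,\\[2pt]
\dfrac{2\beta(\alpha-1)}{\alpha-2\beta} & \text{if }\alpha>1\text{ and }\beta>\frac12\quad(\text{read as $\infty$ if }\alpha\le2\beta).
\end{cases}
\end{equation}
Our main result identifies $\max\{q,\sigma\}$ as the efficient query exponent. Low-degree algorithms and correlation are defined in Section~\ref{sec:prelim}.

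\begin{theorem}\label{thm:main}
With the parameters above, the following hold for large $n$.
\begin{enumerate}
\item[(a)] Without a limit on computation, $n^{q+o(1)}$ queries are necessary and sufficient for exact recovery with high probability.
\item[(b)] If $\sigma<2$, then for every $\eps>0$ a polynomial-time non-adaptive algorithm recovers $g$ up to a shift, with high probability, from $n^{\max\{q,\sigma\}+\eps}$ queries.
\item[(c)] For every $0<\tau<\sigma$ there is $c>0$ such that each non-adaptive algorithm with $n^\tau$ queries and degree at most $n^c$ has correlation at most $n^{-c}$ with any given difference $g_u-g_v$. If $\alpha\le1$, this also holds for adaptive algorithms.
\end{enumerate}
\end{theorem}

For $\frac13<\alpha<1$, the exponent jumps from $\frac{5+\alpha}4$ to $1+\alpha$ as $p$ falls through $(nk)^{-1/4}$. For example, take $k=n^{3/5}$. About $n^{7/5}$ queries suffice when $p$ is slightly above $n^{-2/5}$. When $p$ is slightly below it, exhaustive search still needs only about $n^{7/5}$ queries, but low-degree algorithms need about $n^{8/5}$. Thus the condition on $\delta$ in~\cite{LMT} is the true boundary of query-optimal low-degree alignment in this range. Theorems~\ref{thm:upper} and~\ref{thm:adaptive} give the location and the size of the jump up to polylogarithmic factors, for polylogarithmic degree.

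For $\alpha>1$ there is no jump. Polynomial time costs nothing in the exponent until $2\beta^2+\alpha\beta=\alpha$. Then a gap opens, and the exponent reaches $2$ at $\beta=\frac{\alpha}{1+\alpha}$. Whenever $\sigma>2$, low-degree algorithms fail even with all pairs.

Part (c) is unconditional, but it concerns a restricted class of algorithms. Like every low-degree bound, it is evidence of hardness for polynomial time and not a proof of it.

\section{Proposed Method}

\subsection{Preliminaries}\label{sec:prelim}

\spara{Low-degree algorithms.}
A real function of the table $Y$ has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ entries. A \emph{non-adaptive} algorithm of degree $D$ chooses $m$ pairs, possibly at random, and outputs such a function of their answers.

An \emph{adaptive} algorithm of degree $D$ with $m$ queries is any randomized query algorithm, with real output $F$, that satisfies two conditions:
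\begin{itemize}
\item the average of $F$ over the algorithm's coins has degree at most $D$ as a function of $Y$;
\item the probability of making more than $m$ queries is at most $e^{-\sqrt n}$.
\end{itemize}
There is no other restriction on how queries are chosen.

This class contains the non-adaptive algorithms, and also algorithms whose queries are steered by polynomials, as suggested in~\cite{MVW}. To see this, suppose that in each of $r$ rounds every pair is queried independently, with a probability that is a degree-$d$ function of the partial table seen so far. Suppose also that the output has degree $d$ in the final partial table. Averaging over the coins of one round multiplies the degree by at most $d+1$, so $D\le d(d+1)^r$. If $m\ge n$ and the probabilities always sum to at most $m/2$ over all rounds, a Chernoff bound gives the second condition. Degree $n^c$ thus allows $\Omega(\log n/\log\log n)$ rounds of polylogarithmic degree.

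In all lower bounds $g$ is uniform, $u\ne v$ are fixed, and the target is
\[
x=\phi(g_u-g_v),
\]
where $\phi:\Z_k\to\mathbb R$ is any nonzero function of mean zero. The \emph{correlation} of an algorithm is $|\E[Fx]|/\sqrt{\E F^2\,\E x^2}$. Our bounds hold for every $\phi$, including centered indicators.

\spara{Notation.}
We identify a graph with its edge set, and $\cyc(A)$ is the dimension of the cycle space of $A$. For a table $z$ and a pair $e=ij$, put
\[
\xi_e=k\,\one[z_{ij}=g_i-g_j],\qquad L_e=1-p+p\,\xi_e .
\]
We write $\xi_A$ and $L_A$ for products over $e\in A$. The symbols $\E_g$ and $\E_z$ denote uniform averages over $g$ alone and over $z$ alone. Given $g$, the answers on $A$ have density $L_A$ with respect to the uniform distribution.

Call $A$ \emph{consistent} if $z$ sums to zero around each of its cycles. Then $\E_g\xi_A=k^{\cyc(A)}\one[A\text{ is consistent}]$. A partition $\pi$ of $A$ has \emph{weight} $w_\pi=\prod_{B\in\pi}\E_g\xi_B$. We use two properties of weights:
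\begin{equation}\label{eq:weights}
0\le w_\pi\le k^{\cyc(A)},\qquad \E_{z_e}w_\pi=w_{\pi-e}.
\end{equation}
Here $\pi-e$ is $\pi$ with $e$ deleted. Moving $e$ to a class of its own gives the same weight as deleting it.

A \emph{pattern} is a simple graph with a set of \emph{roots} in $V$, in which every non-root has degree at least two. We write $d$ for its number of edges, $h$ for its number of non-roots, and $t=d-h\ge0$ for its \emph{excess}. An \emph{embedding} in a graph $G$ on $V$ is an injection that fixes the roots and maps edges to edges. For a real $s\ge1$, put
\[
\lambda=\max\{1,n/s\}.
\]
The lower bounds use three inequalities, which are proved in Section~\ref{sec:conc}.

\begin{lemma}\label{lem:count}
If $2|G|\le s^2$, then a pattern has at most $s^h\lambda^t$ embeddings in $G$.
\end{lemma}

In the other two, $n$ is large, $k\le n$, $1\le D\le n^{1/3}$ and $\Lambda=100D\ln n$. A deterministic adaptive strategy reads $m$ distinct entries of the uniform table $Z$, and $G$ is the random set of pairs that it reads.

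\begin{lemma}\label{lem:weighted}
Let $s^2\ge2\max\{m,n\}$, let $H$ be a pattern with $d\le D$ edges, and let $\pi$ partition its edges. Let $N(H,\pi)$ be the expected sum of $w_{\iota(\pi)}(Z)$ over all embeddings $\iota$ of $H$ in $G$. Then $N(H,\pi)\le(2\Lambda)^ds^h\lambda^t$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $1\le d\le D$. For each set $A$ of $d$ pairs, let $\kappa_A$ be a real function of $(Z_e)_{e\in A}$ that has mean zero in each variable, with $|\kappa_A|\le n^{2D}$. Write $\E_B$ for the average over $(Z_e)_{e\in B}$. Then
\[
\E\Big(\sum_{A\subseteq G}\kappa_A\Big)^2\le1+\Lambda^d\,\E\sum_{A\subseteq G}\ \sum_{B\subseteq A}\E_B[\kappa_A^2].
\]
\end{lemma}

\subsection{Upper bound -- Voting over Gadgets}

We keep the seed-and-vote scheme of~\cite{LMT} and change the way the seeds are aligned. In this section $C$ denotes a sufficiently large constant, and we assume $R\log n=o(n)$.

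\begin{lemma}[Voting with imperfect seeds]\label{lem:vote}
Let $|S|\ge CR\ln n$ and $v\notin S$. Suppose that fixed estimates satisfy $\hat g_a=g_a+c$ for at least $90\%$ of the $a\in S$. Then the plurality of $(\hat g_a+Y_{va})_{a\in S}$ is $g_v+c$ with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
The expected count of the right value exceeds that of any other value by at least $0.8p|S|$. Each count is a sum of independent indicators, with variance at most $(p+1/k)|S|$. By Bernstein's inequality, it deviates by $0.4p|S|$ with probability $e^{-\Omega(|S|/R)}$. Take a union bound over the $k$ values.
\end{proof}

A \emph{gadget} is a connected graph with two terminals, together with a \emph{pool} of items for each other node. The pools are disjoint and contain at most $n/2$ items in total. Given items $a,o$ outside the pools, a \emph{copy} places $a$ and $o$ at the terminals and chooses one item from each pool. A copy that is consistent in $Y$ votes for the sum of $Y$ along a path from $a$ to $o$. The gadget is \emph{reliable} if the plurality vote equals $g_a-g_o$ with probability $1-o(1)$.

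\begin{algorithm}[h]
\caption{Joint alignment from a reliable gadget}\label{alg}
\begin{algorithmic}[1]
\STATE Choose disjoint sets $S,S'$ of size $\lceil CR\ln n\rceil$ outside the pools, and an anchor $o\in S$.
\STATE Query all pairs meeting $S\cup S'$, and all pairs between the pools of adjacent nodes.
\STATE Set $\hat g_o=0$. For other $a\in S$, let $\hat g_a$ be the plurality vote of the copies with terminals $a,o$.
\STATE Label each $v\in S'$ by the plurality of $(\hat g_a+Y_{va})_{a\in S}$.
\STATE Label or relabel each $v\notin S'$ by the plurality of $(\hat g_a+Y_{va})_{a\in S'}$.
\end{algorithmic}
\end{algorithm}

With a reliable gadget, Algorithm~\ref{alg} succeeds with high probability. By Markov's inequality, step 3 gets $90\%$ of $S$ right. It does not use the pairs between $S$ and $S'$, so Lemma~\ref{lem:vote} applies to step 4. For step 5, apply the lemma to the true labels of $S'$ and take a union bound. Apart from the pairs between pools, the algorithm makes $O(Q\log n)$ queries.

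The gadget of~\cite{LMT} is a path of length two, here with a pool of size $\lfloor n/2\rfloor$. Its votes are independent answers from model~\eqref{eq:model} with $p^2$ in place of $p$. By Lemma~\ref{lem:vote}, it is reliable if
\begin{equation}\label{eq:twohop}
n\ge C\Big(\frac1{p^2}+\frac1{kp^4}\Big)\ln n .
\end{equation}
We need two more gadgets. The first is a form of path counting (compare~\cite{HS}).

\begin{lemma}[Long paths]\label{lem:paths}
Let $np^2\ge C\ln^3n$ and $J=\lceil\ln n\rceil$. The path with $J$ inner nodes, each with a pool of size $w=\lceil J^2/p^2\rceil$, is reliable.
\end{lemma}

\begin{proof}
Put $\Delta=g_a-g_o$. For a nontrivial character $\chi$ of $\Z_k$, let $X_\chi$ be the average of $p^{-J-1}\chi(\text{vote})$ over all copies. Then $\E X_\chi=\chi(\Delta)$. Moreover $\E|X_\chi|^2=\E\,p^{-2j}$, where $j$ is the number of edges shared by two random copies. Unless the copies coincide, $j$ is at most the number of shared inner nodes. Hence
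\[
\E|X_\chi|^2\le\Big(1+\frac1{wp^2}\Big)^J+p^{-2}(wp^2)^{-J}=1+o(1).
\]
By Fourier inversion, the number of votes for $c$, divided by $w^Jp^{J+1}$, equals
\[
\text{constant}+\one[c=\Delta]+\frac1k\sum_{\chi\ne1}\overline{\chi(c)}\,\big(X_\chi-\chi(\Delta)\big).
\]
For every $c$, the last term has modulus at most $\frac1k\sum_{\chi\ne1}|X_\chi-\chi(\Delta)|$, whose expectation is $o(1)$.
\end{proof}

\begin{lemma}[Subdivided dense graphs]\label{lem:dense}
Let $\alpha>1$, $\frac12<\beta<\frac\alpha{1+\alpha}$ and $\sigma-1<\nu<1$. There is a reliable gadget with $O(1)$ nodes and $O(n^{1+\nu})$ pairs between adjacent pools.
\end{lemma}

\begin{proof}
We have $\alpha>2\beta$ and $\sigma-1=(2\beta-1)\frac{\alpha}{\alpha-2\beta}$. Choose a rational $r$ and an integer $J\ge2$ with
\begin{equation}\label{eq:r}
r>\frac{\alpha}{\alpha-2\beta},\qquad (2\beta-1)\,r\,\frac J{J-1}<\nu .
\end{equation}
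Ruci\'nski and Vince~\cite{RV} proved that whenever $1\le v_0-1\le e_0\le\binom{v_0}2$, some graph with $v_0$ nodes and $e_0$ edges has at most $e_0\frac{j-1}{v_0-1}$ edges on any $j\ge1$ of its nodes. Take such a graph with $e_0=r(v_0-1)$. Glue $J$ copies of it in a chain, at $J-1$ distinct cut nodes, and choose a non-cut node in each end copy as a terminal. Call the result $H_0$.

Any $j\ge1$ nodes of $H_0$ span at most $r(j-1)$ edges, with equality for the whole graph. This has two consequences.
\begin{enumerate}
\item[(i)] A partition of the nodes into $j$ classes cuts at least $r(j-1)$ edges.
\item[(ii)] The terminals and $h$ other nodes span at most $rhJ/(J-1)$ edges.
\end{enumerate}
For (ii), the bound is $rh$ if the spanned graph is disconnected. Otherwise it is $r(h+1)$, and $h\ge J-1$.

Let $H$ be $H_0$ with every edge subdivided once. Give the old non-terminal nodes pools of size $\lceil n^\nu\rceil$, and give the midpoints pools of size $\Theta(n)$.

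Let $X$ count the copies whose edges are all good. These copies vote correctly. Grouping pairs of copies by the set $I$ of non-terminal nodes at which they agree gives
\[
\frac{\operatorname{Var}X}{(\E X)^2}\le\sum_{I\ne\emptyset}\Big(p^{e(I)}\prod_{i\in I}|\text{pool of }i|\Big)^{-1},
\]
where $e(I)$ counts the edges spanned by $I$ and the terminals. Inside the parentheses, an old node contributes $n^\nu$. A midpoint with both neighbors present contributes $\Theta(np^2)$, and any other midpoint contributes $\Omega(np)$. By (ii) and~\eqref{eq:r}, each product tends to infinity. So $X\ge\E X/2$ with high probability.

Suppose a copy votes wrongly. Then its answers are the differences of a labeling $g+y$, where $y_o=0\ne y_a$. Let $\pi$ be the partition of the nodes into level sets of $y$. Since $1/k\le p$, a given $\pi$ arises with probability at most
\[
(2p)^{|H|}\,k^{|\pi|-1}(kp)^{-\operatorname{cut}(\pi)} .
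\]
Let $j\ge2$ be the number of classes that contain old nodes. Charge the factor $k$ of each other class to one of its midpoints. Both edges at that midpoint are cut. So every subdivided edge contributes a factor at most $1$ to $k^{|\pi|-j}(kp)^{-\operatorname{cut}(\pi)}$, and at most $1/(kp^2)$ if its ends lie in different classes. By (i) and~\eqref{eq:r}, the probability is at most
\[
(2p)^{|H|}\big(k\,(kp^2)^{-r}\big)^{j-1}=o(p^{|H|}).
\]
The expected number of wrong votes is therefore $o(\E X)$, and Markov's inequality finishes the proof.
\end{proof}

The votes in Lemma~\ref{lem:paths} can be counted by dynamic programming over pairs (item, partial sum). Those in Lemma~\ref{lem:dense} can be counted by enumeration. We obtain the following theorem, which implies Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:upper}
Let $R\log n=o(n)$. A deterministic non-adaptive polynomial-time algorithm recovers $g$ up to a shift, with high probability, using
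\begin{itemize}
\item $O(Q\log n)$ queries if~\eqref{eq:twohop} holds;
\item $O(Q\log n+p^{-4}\log^5n)$ queries if $np^2\ge C\ln^3n$;
\item $O(Q\log n+n^{\sigma+\eps})$ queries, for any fixed $\eps>0$, if $\alpha>1$ and $\frac12<\beta<\frac{\alpha}{1+\alpha}$.
\end{itemize}
\end{theorem}

The information-theoretic benchmark follows from standard arguments (compare~\cite{CSG}). We include them to cover our whole parameter range.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In step 3 of Algorithm~\ref{alg}, choose instead the labeling of $S$ that agrees with the most answers inside $S$. Consider a labeling $g'$ for which $j\ge1$ items lie outside a largest level set of $g'-g$. Up to shifts there are at most $(k|S|)^j$ such labelings. Each predicts a different answer from $g$ on at least $j|S|/4$ pairs.

Put $b=(1-p)/k$, so that $(\sqrt{p+b}-\sqrt b)^2\ge1/(4R)$. By the Chernoff bound, $g'$ scores at least as well as $g$ with probability at most $e^{-j|S|/(16R)}$. A union bound shows that $O(Q\log n)$ queries suffice.

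Conversely, the information about $g$ in one answer, given any history, is at most the relative entropy between the law of that answer given $g$ and the uniform law. This is at most $\min\{p\ln k,kp^2\}$. By Fano's inequality, recovery requires $\Omega(n\ln k)$ information, and hence $\Omega(Q)$ queries.
\end{proof}

\subsection{Lower bound for $k\le n$}

\begin{theorem}\label{thm:adaptive}
Let $n$ be large, $2\le k\le n$, $1\le D\le n^{1/3}$ and $\Gamma=(100D\ln n)^{18}$. Suppose that
\[
\max\{m,\,nk\}\le(\Gamma p)^{-4}.
\]
Then every adaptive algorithm of degree $D$ with $m$ queries satisfies
\[
\E[Fx]^2\le\Gamma\,(p^2+np^4)\,\|\phi\|_\infty^2\,\E F^2 .
\]
In particular, its squared correlation is at most $2/\Gamma$.
\end{theorem}

The last statement follows from $\|\phi\|_\infty^2\le k\,\E x^2$ and $kp^2\le\sqrt{nkp^4}\le\Gamma^{-2}$. Taking $D=\lfloor n^c\rfloor$ for small $c$ gives Theorem~\ref{thm:main}(c) for $\alpha\le1$.

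The terms $p^2$ and $np^4$ correspond to the direct query $uv$ and to the paths of length two. The budget $p^{-4}$ is tight up to polylogarithmic factors within the low-degree class itself, since the real part of $X_\chi$ in Lemma~\ref{lem:paths} has degree $O(\log n)$ and correlation $1-o(1)$.

For the proof, scale $\phi$ so that $\|\phi\|_\infty=1$. We will replace $x$ by a function of the noise alone, and then keep only the part of that function which the algorithm has seen.

\spara{Replacing the target.}
This step is the cumulant method of~\cite{SW}, written as an identity. For a nonempty set $A$ of pairs and a fixed table $z$, let $\kappa_A(z)$ be the joint cumulant, over $g$, of $x$ and $(\xi_e)_{e\in A}$. Cumulants are multilinear and $\E_{z_e}\xi_e=1$, so $\kappa_A$ has mean zero in each variable. Put
\[
K=\sum_{1\le|A|\le D}\theta^{|A|}\kappa_A(Z),\qquad\theta=\frac p{1-p}\le2p .
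\]
We claim that $\E[f(Y)K]=\E[f(Y)x]$ for every $f$ of degree at most $D$.

By linearity, assume that $f$ depends only on a set $I$ of at most $D$ pairs. Terms with $A\not\subseteq I$ vanish. For $A\subseteq I$, the contribution vanishes whenever some $e\in A$ is good, because $Y$ then does not depend on $Z_e$. With probability $(1-p)^{|A|}$ no pair of $A$ is good, and then $Y=Z$ on $A$. Therefore
\[
\E[f(Y)K]=\E_z\Big[f(z)\sum_{\emptyset\ne A\subseteq I}p^{|A|}\kappa_A(z)\,\E_gL_{I\setminus A}\Big]=\E_z\big[f(z)\,\E_g[xL_I]\big]=\E[f(Y)x].
\]
The middle equality is the moment--cumulant recursion: $p^{|A|}\kappa_A$ is the joint cumulant of $x$ and $(L_e)_{e\in A}$, and $\E x=0$. Applying the claim to the average output gives $\E[Fx]=\E[FK]$.

\spara{The size of the cumulants.}
A joint cumulant vanishes if its arguments split into two independent groups. This happens in three cases: $u$ and $v$ are not connected in $A$; $A$ has a further component; or a vertex other than $u,v$ has degree one in $A$. In the first case, shift all labels in the component of $u$ to see the independence.

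So if $\kappa_A\neq0$, then $A$ is a connected pattern with roots $u,v$. Its excess satisfies $t\ge1$ and $\cyc(A)=t-1$.

Now expand $\kappa_A$ in moments. A partition of its $d+1$ arguments into $j$ classes has coefficient $\pm(j-1)!$, and these factorials sum to at most $(d+1)^d$. Since $|x|\le1$, it follows that $|\kappa_A|$ is at most a sum of at most $(d+1)^d$ weights $w_\pi$. In particular $|\kappa_A|\le n^{2D}$. By Cauchy--Schwarz and~\eqref{eq:weights},
\begin{equation}\label{eq:kappa}
\sum_{B\subseteq A}\E_B[\kappa_A^2]\le(d+1)^dk^{t-1}\sum_\pi w_\pi .
\end{equation}
Here $\pi$ runs over a list of at most $2^d(d+1)^d$ partitions of $A$, which depends only on the pattern.

\spara{Removing unqueried pairs.}
We may assume that $m\le\binom n2$ and, by padding, that the algorithm always makes at least $m$ distinct queries. Let $G$ consist of the first $m$, and let $\mathcal O$ be the event that it makes more. Let $K_G$ be the part of $K$ with $A\subseteq G$.

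Condition on $g$, the set of good pairs, and the coins. The algorithm becomes a deterministic strategy reading the uniform table $Z$. Given the entries on $G$, the value $F\one_{\mathcal O^c}$ is determined, and the other entries are still independent and uniform. Hence
\[
\E[FK]=\E[F\one_{\mathcal O^c}K_G]+\E[F\one_{\mathcal O}K].
\]
Since $|K|\le2p\,n^{4D}$ and $\Pr[\mathcal O]\le e^{-\sqrt n}$, we get
\begin{equation}\label{eq:cs}
|\E[Fx]|\le\sqrt{\E F^2}\,\Big(\sqrt{\E K_G^2}+p\Big).
\end{equation}

\spara{Bounding what remains.}
The terms of $K_G$ need not be orthogonal, because $G$ depends on $Z$. Lemma~\ref{lem:transfer} takes the place of orthogonality.

Put $M=\Lambda^6$ and $s=1/(2Mp^2)$, so that $\Gamma=M^3$. The hypothesis of the theorem gives $s^2\ge2\max\{m,n\}$. Split $K_G$ according to $d=|A|$ and use $(\sum_{d\ge1}a_d)^2\le\sum_d2^da_d^2$. Under the conditioning above, apply Lemma~\ref{lem:transfer}, then~\eqref{eq:kappa}, then Lemma~\ref{lem:weighted}. For given $d$ and $h$ there are at most $(d+1)^{2d}$ patterns, so
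\begin{align*}
\E K_G^2&\le\sum_{d=1}^D(8p^2)^d\Big(1+\big(4\Lambda^2(d+1)^4\big)^d\sum_{h+t=d,\ t\ge1}s^h\lambda^tk^{t-1}\Big)\\
&\le16p^2+\frac1k\sum_{h\ge0}(Mp^2s)^h\sum_{t\ge1}(Mp^2\lambda k)^t .
\end{align*}
Now $Mp^2s=\frac12$ and $Mp^2\lambda\le2M^2(p^2+np^4)\le\frac1{2k}$. Thus $\E K_G^2\le9M^2(p^2+np^4)$, and~\eqref{eq:cs} proves Theorem~\ref{thm:adaptive}.\qed

\subsection{Lower bound for $k>n$}

\begin{theorem}\label{thm:large}
Let $\alpha>1$, $\frac12<\beta<1$ and $\tau<\sigma$. There is $c>0$ such that the following holds for large $n$. For every graph $G$ with at most $n^\tau$ edges, every function of the answers on $G$ that has degree at most $n^c$ has correlation at most $n^{-c}$.
\end{theorem}

After conditioning on the algorithm's coins, this completes the proof of Theorem~\ref{thm:main}.

The cumulants are now too large, since $kp^2$ may exceed one. The large terms come from dense subgraphs, which would be very informative if all their edges were good, but almost never are. We will charge a dense subgraph only the probability that it is good. To do so we let the replacement for $x$ depend on $g$, as in~\cite{SoW}.

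\spara{Parameters.}
Put $\gamma=\alpha/\beta-1>0$, so that $p^{\gamma+1}=n^{-\alpha}$. If $\gamma>1$, then $\sigma/2=\frac{\alpha-1}{\gamma-1}>\beta$. Otherwise $\sigma=\infty$. Choose $\nu$ with $\max\{\tau/2,\beta\}<\nu<\sigma/2$, and put $s=n^{\min\{\nu,1\}}$. For some constant $\eta>0$ and large $n$,
\begin{equation}\label{eq:params}
2|G|\le s^2,\qquad sp\ge1,\qquad sp^2\le n^{-\eta},\qquad 2s^\gamma\lambda\,n^{-\alpha}\le n^{-\eta}.
\end{equation}

\spara{Heavy and light sets.}
Fix a root set $W$. For an edge set $A$, let $h(A)$ count its vertices outside $W$, and put
\[
t(A)=|A|-h(A),\qquad \rho(A)=\gamma\, t(A)-h(A).
\]
The function $\rho$ is supermodular. Call a nonempty $A$ \emph{heavy} if $\rho(A)\ge0$. Call $A$ \emph{$W$-light} if it has no heavy subset. By M\"obius inversion,
\[
\one[A\text{ is $W$-light}]=\sum_{B\subseteq A}\mu_W(B),\qquad\mu_W(\emptyset)=1,\qquad|\mu_W(B)|\le2^{|B|}.
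\]
The left side is the product of $1-\one[B\subseteq A]$ over the minimal heavy sets $B$. So $\mu_W$ is supported on unions of minimal heavy sets.

A minimal heavy set has no leaf outside $W$, because deleting the edge at that leaf would increase $\rho$. It also maximizes $\rho$ among its own subsets. By supermodularity, adding it to any set does not decrease $\rho$. Hence, if $\mu_W(B)\ne0$, then $B$ is a pattern with $h\le\gamma t$. A nonempty $W$-light pattern has $h>\gamma t$. In the two cases,~\eqref{eq:params} gives
\begin{align}
s^h\lambda^t\,p^d&\le(s^\gamma\lambda p^{\gamma+1})^t\le n^{-\eta d/(\gamma+1)}&&\text{if }h\le\gamma t,\label{eq:heavy}\\
s^h\lambda^t\,p^{2d}k^t&=(sp^2)^{h-\gamma t}(s^\gamma\lambda p^{2\gamma+2}k)^t\le n^{-\eta d/(\gamma+1)}&&\text{if }h>\gamma t.\label{eq:light}
\end{align}

\spara{Expanding the likelihood.}
Put $\zeta_e=L_e-1$ and $\zeta_A=\prod_{e\in A}\zeta_e$. For $U\subseteq G$, let $W(U)$ consist of $u$, $v$ and the vertices of $U$. Define
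\[
S_U=\sum_{\substack{A\subseteq G\setminus U\\ W(U)\text{-light}}}\zeta_A=\sum_{B\subseteq G\setminus U}\mu_{W(U)}(B)\,\zeta_B\,L_{G\setminus(U\cup B)} .
\]
Let $\Psi(U)$ be the sum of $\E_g\zeta_A$ over the $\emptyset$-light sets $A\subseteq G$ that avoid $W(U)$.

Split each set in the first sum defining $S_U$ into the components that meet $W(U)$ and the rest. Both lightness and the average over $g$ factor over this split. So, for $y=x$ and for $y=1$,
\begin{equation}\label{eq:split}
\E_g[yS_U]=\sum_A\E_g[y\zeta_A]\,\Psi(U\cup A).
\end{equation}
Here $A$ runs over the $W(U)$-light subsets of $G\setminus U$ all of whose components meet $W(U)$. If $A$ has a leaf outside $W(U)$, its term vanishes. Call the remaining nonempty sets \emph{$U$-admissible}. They are patterns with roots $W(U)$ and $\cyc(A)\le t(A)$.

The empty set contributes $0$ to~\eqref{eq:split} when $y=x$, and $\Psi(U)$ when $y=1$. We obtain
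\begin{align*}
\E_g[xL_G]&=\sum_{A\ \emptyset\text{-admissible}}\E_g[x\zeta_A]\,\Psi(A)-\sum_{B\ne\emptyset}\mu_{W(\emptyset)}(B)\,\E_g[x\zeta_BL_{G\setminus B}],\\
\Psi(U)&=\E_gS_U-\sum_{A\ U\text{-admissible}}\E_g[\zeta_A]\,\Psi(U\cup A).
\end{align*}
Substitute the second identity repeatedly into the first. The process stops because $U$ grows, and it yields
\begin{equation}\label{eq:expansion}
\E_g[xL_G]=\sum_T\E_g\big[T\,L_{G\setminus I(T)}\big].
\end{equation}

The terms $T$ are indexed by sequences of edge-disjoint sets $(A_1,\dots,A_j,B)$ with $j\ge0$ and nonempty union $I(T)$. Writing $U_i=A_1\cup\dots\cup A_i$, each $A_i$ is $U_{i-1}$-admissible, and
\[
T=\pm\,\mu_{W(U_j)}(B)\,\zeta_B\cdot\begin{cases}x&\text{if }j=0,\\ \E_g[x\zeta_{A_1}]\prod_{i=2}^j\E_g[\zeta_{A_i}]&\text{if }j\ge1.\end{cases}
\]
Each $T$ has mean zero in each variable $z_e$ with $e\in I(T)$.

\spara{Replacing the target.}
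Put $D=\lfloor n^c\rfloor$, and let
\[
K=\sum_{|I(T)|\le D}T/L_{I(T)},
\]
evaluated at the true labels $g$ and at $z=Y$. The terms of~\eqref{eq:expansion} with $|I(T)|>D$ are orthogonal, under $\E_z$, to every $f$ of degree at most $D$. Therefore $\E[f(Y)x]=\E[f(Y)K]$, and the squared correlation is at most $\E K^2/\E x^2$.

\spara{The norm of $K$.}
Given $g$, the answers are independent and $T/L_{I(T)}$ has mean zero in each $Y_e$ with $e\in I(T)$. So terms with different sets $I(T)$ are orthogonal. At most $(D+1)^{|I|}$ terms share a set $I$. Thus
\[
\E K^2\le\sum_{|I(T)|\le D}(D+1)^{|I(T)|}\,\E_g\E_z\big[T^2/L_{I(T)}\big].
\]
On the edges of $B$ we use $\E_z[\zeta_e^2/L_e]=\E_z[1/L_e]-1\le2p$. On each $A=A_i$ we use $L_e\ge\frac12$ and
\[
\E_z\big(\E_g[y\zeta_A]\big)^2=p^{2|A|}\,\E_{g,g'}\Big[y(g)y(g')\prod_{ab\in A}\big(k\one[g_a-g'_a=g_b-g'_b]-1\big)\Big]\le(2p^2)^{|A|}k^{\cyc(A)}\,\E y^2 .
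\]
For the inequality, note that $|\E[y(g)y(g')\mid g-g']|\le\E y^2$. Then replace each $-1$ by $+1$ and expand the product. Altogether,
\[
\frac{\E K^2}{\E x^2}\le\sum_{(A_1,\dots,A_j,B)}\big(8(D+1)p\big)^{|B|}\prod_{i=1}^j\big(4(D+1)p^2\big)^{|A_i|}k^{t(A_i)},
\]
where the sum is over the sequences that have between $1$ and $D$ edges and $\mu_{W(U_j)}(B)\neq0$.

Every root set here has at most $2D+2$ vertices, so it carries at most $(3D+2)^{2d}$ patterns with $d\le D$ edges. Fix the earlier sets of a sequence and sum over the next $A_i$, or over a nonempty $B$. By Lemma~\ref{lem:count},~\eqref{eq:heavy} and~\eqref{eq:light}, that sum is at most
\[
\omega=\sum_{d\ge1}\Big(8(D+1)(3D+2)^2\,n^{-\eta/(\gamma+1)}\Big)^d .
\]
For small enough $c$ we have $\omega=o(n^{-2c})$. Hence $\E K^2/\E x^2\le\frac{1+\omega}{1-\omega}-1\le n^{-2c}$, which proves Theorem~\ref{thm:large}.\qed

\subsection{Counting and Concentration Inequalities}\label{sec:conc}

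The first two lemmas rest on the same decomposition of patterns. A \emph{handle} is a sequence of distinct non-roots $a_1,\dots,a_j$, with $j\ge1$, that has two properties. First, deleting these vertices leaves a pattern. Second, the edges meeting them are exactly the $j+1$ edges
\[
a_0a_1,\ a_1a_2,\ \dots,\ a_{j-1}a_j,\ a_jb,
\]
where $a_0$ is outside the sequence, and $b$ is either outside it or one of $a_1,\dots,a_{j-2}$. Deleting a handle lowers $h$ by $j$ and $t$ by one.

Every pattern with at least one edge falls into one of three cases:
\begin{enumerate}
\item[(1)] it has a component that is a cycle without roots;
\item[(2)] it has a handle;
\item[(3)] all non-roots have degree at least three, so deleting any edge leaves a pattern.
\end{enumerate}
Indeed, suppose that (1) and (3) fail, and take a maximal path of non-roots of degree two. This path is a handle unless both its ends are attached to the same non-root of degree three. In that case, follow the third edge of that vertex until it reaches a root or a vertex of degree at least three, and call that endpoint $a_0$. The path from $a_0$, followed by the loop, gives a handle.

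\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use induction on $d$. In case (1), a cycle of length $j$ has at most $\operatorname{tr}\mathbf A^j\le(\operatorname{tr}\mathbf A^2)^{j/2}\le s^j$ embeddings, where $\mathbf A$ is the adjacency matrix of $G$. In case (2), embed the pairs $(a_1,a_2),(a_3,a_4),\dots$ as oriented edges of $G$, in at most $s^2$ ways each. A leftover vertex has at most $n\le s\lambda$ images. The handle thus contributes a factor at most $s^j\lambda$. In case (3), delete an edge.
\end{proof}

From now on $e_i$ is the $i$-th pair read, and $G_i=\{e_1,\dots,e_i\}$.

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
We use the following Chernoff bound. Suppose adapted variables $X_i\in[0,\ell]$ have conditional means whose sum is always at most $\ell$. Then $\E\exp(\sum_iX_i/\ell)\le e^{e-1}$, so $\Pr[\sum_iX_i>\Lambda\ell]\le e^{2-\Lambda}$.

We claim that, except with probability $n^{-2D}$, the following hold for all $a,b\in V$, $c\in\Z_k$ and $3\le j\le D$.
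\begin{enumerate}
\item[(E1)] If $a\ne b$, at most $\Lambda n/k$ vertices $y$ satisfy $Z_{ay}+Z_{yb}=c$.
\item[(E2)] At most $\Lambda s^2/k$ oriented edges $yy'$ of $G$ that avoid $a,b$ satisfy $Z_{ay}+Z_{yy'}+Z_{y'b}=c$.
\item[(E3)] At most $2j\Lambda^2s^j/k$ embeddings of the $j$-cycle in $G$ are consistent.
\end{enumerate}
For (E1), take $\ell=n/k\ge1$. For (E2), condition on all entries at $a$ and $b$. Every other query then contributes at most $2$, with conditional mean $2/k$, so we can take $\ell=s^2/k$.

For (E3), put $\ell=2j\Lambda s^j/k$. Let $X_i$ be the number of consistent embeddings completed by $e_i$, truncated at $\ell$. Each completed embedding is consistent with conditional probability $1/k$, so the conditional means sum to at most $s^j/k$. On (E1) and (E2) the truncation has no effect. Indeed, there are then at most $\Lambda s^{j-2}\lambda/k$ paths with given ends, a given sum and $j-2$ inner vertices: choose the inner vertices in pairs, and apply (E1) to the last one or (E2) to the last two. Since $\lambda\le s^2$, an edge lies in at most $\ell$ consistent embeddings. A union bound proves the claim.

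The total weight of all embeddings of $H$ is at most $n^hk^d\le n^{2D}$. So the failure of (E1)--(E3) contributes at most $1$ to $N(H,\pi)$. We now use induction on $d$, starting from $N=1$ when $d=0$. In cases (1) and (2), let $(H',\pi')$ be what remains after deleting the cycle or handle.

In case (1), the cycle has weight $k\one[\text{consistent}]$ if it lies in one class of $\pi$, and weight $1$ otherwise. By (E3),
\[
N(H,\pi)\le\Lambda^3s^jN(H',\pi')+1 .
\]

In case (2), fix an embedding of $H'$ and add the edges of the handle in order. Only the last edge can change the weight. If it closes no cycle within its class, the weight is unchanged and there are at most $s^j\lambda$ extensions.

Otherwise, fix one cycle that it closes within its class. The weight is multiplied by $k$ if this cycle sums to zero, and by $0$ if not. Embed the handle in pairs, leaving the last vertex if $j$ is odd and the last two if $j$ is even. The vertices left have degree two and lie on the cycle. So the zero-sum condition has the form in (E1) or (E2), and the factor $1/k$ there cancels the factor $k$. Either way,
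\[
N(H,\pi)\le\Lambda s^j\lambda\,N(H',\pi')+1 .
\]

In case (3), we condition on the edge read last, as in the subgraph query bounds of~\cite{CFGH}. Fix an injection $\iota$, an edge $e$ of $H$ and a time $i$. The event that $e_i=\iota(e)$ and $\iota(H-e)\subseteq G_{i-1}$ is determined before $Z_{e_i}$ is read. By~\eqref{eq:weights}, averaging over that entry deletes $e$ from the weight. Summing over $\iota$, $e$ and $i$ gives
\[
N(H,\pi)\le\sum_eN(H-e,\pi-e),
\]
a sum of $d\le\Lambda$ terms. In all three cases the bound $(2\Lambda)^ds^h\lambda^t$ follows.
\end{proof}

The last proof follows the martingale induction that Girish, Tal and Wu~\cite{GTW} used for the Fourier growth of decision trees. Our increments can be much larger than their standard deviations, so we combine it with a self-normalized inequality~\cite{BT,PKL}, which we recall.

Let $X_i$ be a martingale with $X_0=0$ and increments $\Delta_i$, and put $V_i=\sum_{j\le i}(\Delta_j^2+\E[\Delta_j^2\mid\text{past}])$. For $\eps,\eta>0$, with probability at least $1-\eta$,
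\begin{equation}\label{eq:self}
X_i^2\le(\eps+V_i)\big(2\ln(1/\eta)+\ln(1+V_i/\eps)\big)\quad\text{for all }i .
\end{equation}
Indeed, $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, so $\exp(aX_i-a^2V_i/2)$ is a supermartingale for each real $a$. Its average over $a\sim N(0,1/\eps)$ is $(1+V_i/\eps)^{-1/2}\exp\big(X_i^2/(2(\eps+V_i))\big)$. The maximal inequality for nonnegative supermartingales now gives~\eqref{eq:self}.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For a set $I$ of at most $d$ pairs and values $z\in\Z_k^I$, define
\[
X_i^{I,z}=\sum_{A\supseteq I,\ A\setminus I\subseteq G_i}\kappa_A(z,Z_{A\setminus I}).
\]
If $|I|<d$, this is a martingale starting at zero. Its increment at time $i$ is zero if $e_i\in I$, and otherwise equals $X_{i-1}^{I\cup\{e_i\},(z,Z_{e_i})}$. There are at most $n^{3D}$ such martingales, and each satisfies $|X_i|\le n^{4D}$ and $V_i\le n^{10D}$.

Apply~\eqref{eq:self} with $\eps=n^{-10D}$ and $\eta=n^{-20D}$. Except with probability $n^{-17D}$, all these martingales satisfy $X_i^2\le\Lambda(\eps+V_i)$ at all times. On this event, induction on $j=d-|I|$ gives
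\[
(X_i^{I,z})^2\le\big((2m+1)\Lambda\big)^j\eps+\Lambda^j\sum_{A\supseteq I,\ A\setminus I\subseteq G_i}\ \sum_{B\subseteq A\setminus I}\E_B\big[\kappa_A(z,Z_{A\setminus I})^2\big].
\]
The case $j=0$ is immediate. For the induction step, substitute the bound for $j-1$ into $V_i$. Each $A$ appears only at the time when the last pair of $A\setminus I$ is read. It appears twice at that time, once with that entry at its actual value and once with that entry averaged. These two appearances produce all subsets $B$ of $A\setminus I$.

Finally take $I=\emptyset$ and $i=m$. The first term is at most $\frac12$, and the exceptional event contributes at most $n^{8D}n^{-17D}\le\frac12$ to the expectation.
\end{proof}

\section{Conclusion}

We have matched polynomial-time algorithms for joint alignment with low-degree query lower bounds across the polynomial range of $k$ and $\delta$. For $k\le n$ the conclusion is simple. Once votes over paths of length two stop working, a low-degree algorithm must pay about $\delta^{-4}$ queries, and adaptivity does not change that exponent.

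Two questions remain. The first is whether the lower bound for $k>n$ extends to adaptive algorithms. Our proof uses the rarity of dense good subgraphs, which an adaptive strategy might seek out. The second is whether the jump at $\delta=(nk)^{-1/4}$ can be established for all polynomial-time algorithms, by a reduction from a standard average-case problem.

\end{document}
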